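# The Price of Polynomial Time for Multi-Armed Bandits on Partially Revealed Unit Interval Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic $K$-armed bandit is considered in which some pairs of arms are known to have similar mean rewards and others dissimilar ones. Xu, Vakili, Zhao and Swami gave a polynomial-time policy that is order optimal under structural and probabilistic assumptions on this side information. The best guarantee possible without those assumptions is determined here. Let $D$ bound the diameter of the similarity graph. Under the randomized exponential time hypothesis, every polynomial-time policy exceeds the minimax regret by a factor $\Omega(KD^2)$ on some inputs, which can be $\Omega(K^3)$. A simple policy never exceeds it by more than a factor $240KD^2$. It is also shown, unconditionally, that playing only the arms that survive offline elimination can cost $\Omega(\sqrt{KT})$ regret where $O(\log K\log T)$ is achievable.

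**Index Terms.** Multi-armed bandits, unit interval graph, side information, computational-statistical gap.

## 1 Introduction

Recommendation and resource allocation systems often have too many actions to explore one at a time. In the multi-armed bandit (MAB) model with unrelated arms, regret over $T$ rounds has order $K\log T$ for fixed reward gaps [1], [2]. Side information on the relations among arms can remove the factor $K$.

Xu, Vakili, Zhao and Swami [3] studied side information stating, for some pairs of arms, whether their mean rewards differ by less than a threshold $\epsilon$. These statements partially reveal a unit interval graph (UIG). Their two-step structure, LSDT, first discards arms that cannot be optimal and then learns among the rest. They proved that recognizing a *candidate arm*, one that can be optimal, is NP-complete. They also proved that a polynomial-time elimination rule still gives order-optimal regret if the UIG has large, well-connected equivalence classes and its relations are revealed independently with sufficient probability [3, Corollary 1].

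Hardness of the offline step does not by itself cost any regret. A policy could approximate the candidate set, or use its reward observations to avoid computing it. We ask how much regret a polynomial-time policy must lose, whatever its design.

### 1.1 Main Results

We first show that efficient policies may gain nothing from very informative side information. We construct inputs with two candidate arms and minimax regret at most $32\log T+1$. Under the randomized exponential time hypothesis, every efficient policy with a reasonable worst-case guarantee has regret $\Omega(KD^2\log T)$ on some of these inputs, at a horizon polynomial in $K$ (Theorem 1). UCB1 attains the same order there while ignoring the side information.

We then show that this loss is the largest possible. A policy that learns the direction of each dissimilarity *before* eliminating arms is within a factor $240KD^2$ of the minimax regret for every graph, threshold and horizon (Corollary 2). The two bounds match with no logarithmic gap. The analysis also shows that the long-horizon minimax regret is governed by the largest number of arms that can be optimal simultaneously (Theorems 2 and 3).

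Finally, we show that the two-step structure has a cost even with unlimited computation. For some side information, every policy confined to the exact candidate set has regret $\Omega(\sqrt{KT})$, whereas playing eliminated arms gives $O(\log K\log T)$ (Theorem 4).

Our side information is chosen adversarially, so these results delimit those of [3] and do not contradict them.

### 1.2 Related Work

The first related line of work concerns optimal regret in structured bandits. Graves and Lai [4] characterized its asymptotic value, and OSSB [5] attains that value by repeatedly solving an optimization problem. Specialized policies exist for convex structures [6] and for known upper bounds on differences of means [7]. Dissimilarity constraints are not convex. It is known that clearly suboptimal arms can be worth playing in linear bandits [8]. Theorem 4 shows that pairwise threshold relations alone produce this effect, and that it changes the minimax rate.

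The second line concerns computational hardness. The UIG sandwich problem is NP-complete [9], as is the candidate problem [3], but neither result bounds regret. Hardness of learning is known for reinforcement learning with linear value functions [10], for best-arm identification in a function class [11], and for robust bandits [12]. Those constructions have exponentially large or continuous state or action spaces. Here the arms are listed explicitly and an efficient policy can play all of them, so the question is the size of the gap. We know of no earlier regret lower bound that separates efficient from unrestricted policies in the model of [3].

Two tools are borrowed. Randomizing a witness so that its variables are individually uninformative follows Feige and Kilian [13]. Representing threshold relations by shortest-path potentials is classical in the theory of semiorders [14].

## 2 Multi-Armed Bandits on Unit Interval Graphs

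### 2.1 Problem Formulation

The side information is a threshold $\epsilon>0$ and a graph $\mathcal G=(\mathcal V,\mathcal E^S,\mathcal E^D)$ on $K\ge2$ arms, with *S-edges* $\mathcal E^S$ and *D-edges* $\mathcal E^D$. A vector $\mu\in\mathbb R^{\mathcal V}$ *conforms* to $\mathcal G$ if

$$|\mu_i-\mu_j|<\epsilon\ \text{ for }(i,j)\in\mathcal E^S,\qquad |\mu_i-\mu_j|\ge\epsilon\ \text{ for }(i,j)\in\mathcal E^D .$$

We assume that a conforming vector exists. Translation and negation preserve conformity. An *instance* $f$ assigns to the arms 1-sub-Gaussian reward distributions with conforming means.

A policy $\pi$ receives $(\mathcal G,\epsilon,T)$ and plays one arm per round. Its regret is

$$R_\pi(T;f)=\sum_i\Delta_i\,\mathbb E[\tau_i],$$

where $\Delta_i=\max_j\mu_j-\mu_i$ and $\tau_i$ counts the plays of arm $i$. The worst-case and minimax regrets are

$$R_\pi(T;\mathcal G)=\sup_fR_\pi(T;f),\qquad R^*(T;\mathcal G)=\inf_\pi R_\pi(T;\mathcal G).$$

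Let $\operatorname{diam}(\mathcal G)$ be the diameter of the similarity graph $(\mathcal V,\mathcal E^S)$. If this graph is disconnected, its components can be moved arbitrarily far apart in any order, and $R^*=\infty$. Minimax statements therefore concern the connected case.

**Definition 1 (Candidate Set and Tie Number).** The candidate set $\mathcal B$ consists of the arms that are optimal under some conforming vector. The tie number $d(\mathcal G)$ is the largest number of arms that are optimal under a single conforming vector.

### 2.2 Efficient Policies

**Definition 2 (Efficient and Good Policies).** A randomized policy is *efficient* if, on rewards in $\{0,1\}$, its running time is polynomial in $K$, $T$ and the bit length of $\epsilon$. It is *$\beta$-good*, for an integer $\beta\ge1$, if

$$R_\pi(T;f)\le (K/\epsilon)^\beta\,T^{1-1/\beta}$$

for every input with $\epsilon\le1$ and every Bernoulli instance $f$.

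Goodness is a weak finite-time counterpart of the uniform goodness assumed in [1], [3]. UCB1 [2] and MOSS [15] are $\beta$-good for some $\beta$.

**Definition 3 (Regret Ratio).** The ratio $\rho_\pi(K,D)$ is the supremum of $R_\pi(T;\mathcal G)/R^*(T;\mathcal G)$ over all $\epsilon$, all $T\ge1$, and all $K$-arm graphs with $\operatorname{diam}(\mathcal G)\le D$.

**Assumption 1 (Randomized Exponential Time Hypothesis).** For some $\delta_0>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\delta_0n})$.

## 3 Limits of Efficient Policies

### 3.1 Construction of the Side Information

We call $\mu_i/\epsilon$ the *position* of arm $i$. A *chain* is a sequence of at least three arms, with S-edges between consecutive arms and D-edges between arms two apart.

Two numbers in $(-1,1)$ whose sum has absolute value at least 1 are nonzero and have the same sign. Hence positions are strictly monotone along a chain, and every two consecutive steps cover distance at least 1. Conversely, a monotone placement with all steps in $[1/2,1)$ satisfies the edges of the chain.

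A *constraint system* $\Phi$ has $k$ variables with values in $[N]=\{1,\dots,N\}$, where $N\ge2$. It has a list of forbidden pairs $\{(e,\alpha),(e',\alpha')\}$ of assignments to distinct variables. A *solution* $\sigma\in[N]^k$ contains no forbidden pair. Two assignments *conflict* if they form a forbidden pair, or if they give different values to the same variable.

For integers $L\ge10$ and $K\ge8\max\{kN,L\}$, set $\epsilon=1/(4L)$ and define $\mathcal G(\Phi,L,K)$ as follows.

1. **Scale.** The arms $(a_0,a_{1/2},a_1,\dots,a_L)$ form a chain.
2. **Tail.** The arms $t_2,t_3,\dots,t_{L-1}$ form a path of S-edges. Each $t_i$ also has an S-edge to $a_i$.
3. **Ropes.** Each variable $e$ has arms $u_{e,\alpha},v_{e,\alpha}$ for $1\le\alpha<N$. The endpoints are the existing arms
$$u_{e,0}=a_2,\quad u_{e,N}=t_2,\quad v_{e,0}=a_4,\quad v_{e,N}=t_4 .$$
There are two further arms $g,g'$. For every $u$-arm $u$ and every $v$-arm $v$, endpoints included, $(u,g,g',v)$ is a chain.
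4. **Switches.** Each assignment $(e,\alpha)$ has two arms. The arm $s_{e,\alpha}$ has a D-edge to $u_{e,\alpha-1}$ and an S-edge to $u_{e,\alpha}$. The arm $s'_{e,\alpha}$ has an S-edge to $v_{e,\alpha-1}$ and a D-edge to $v_{e,\alpha}$. A D-edge joins $s_{e,\alpha}$ and $s'_{e',\alpha'}$ whenever the two assignments conflict.
5. **Decoys.** Each of the remaining $M$ arms has S-edges to $t_{L-1}$ and $a_L$.

The first four parts use $3L+4kN-2k+1$ arms, so

$$M\ge K-3L-4kN\ge K/8\ge N. \tag{1}$$

A decoy can overtake $a_L$ only if every rope rises somewhere. A rise flips a switch, and the D-edges force the flipped switches to encode a solution.

**Proposition 1.** *The graph $\mathcal G(\Phi,L,K)$ has diameter at most $2L+6$, and has a conforming vector computable in polynomial time.*

*(a) If $\Phi$ has no solution, then $\mathcal B=\{a_0,a_L\}$, and the means of these two arms always differ by between $1/4$ and $1/2$.*

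*(b) If $\Phi$ has a solution, then all decoys can be optimal simultaneously.*

*Proof.* See Appendix B. ∎

### 3.2 Offline Elimination

The construction strengthens the NP-completeness result of [3] to near-total inapproximability.

**Corollary 1.** *For every $\delta\in(0,1)$, it is NP-hard to distinguish $|\mathcal B|=2$ from $|\mathcal B|\ge d(\mathcal G)\ge K-K^\delta$, even when a conforming vector is supplied.*

*Proof.* Write 3-coloring of a $k$-vertex graph as a system with $N=3$. Take $L=10$ and $K=(24k+80)^{\lceil1/\delta\rceil}$, and apply Proposition 1 and (1). ∎

### 3.3 Lower Bound on Regret

The next theorem applies however a policy combines its observations with the side information.

**Theorem 1.** *Let $\pi$ be efficient and $\beta$-good, and fix an integer $b\ge4\beta(\beta+2)$. Under Assumption 1, there is $c>0$ such that the following holds for infinitely many $K$, with $T=K^b$. For every integer $D\in[80,K]$, there are a $K$-arm graph $\mathcal G$ with $\operatorname{diam}(\mathcal G)\le D$, a threshold $\epsilon\in[2/D,3/D]$, and a Bernoulli instance $f$ such that:*

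*(i) $|\mathcal B|=2$ and $R^*(T;\mathcal G)\le32\log T+1$;*

*(ii) $f$ has a unique optimal arm, and every other arm has gap at least $4/D^2$;*

*(iii) $R_\pi(T;f)\ge cKD^2\log T$.*

*If only $\mathrm{NP}\not\subseteq\mathrm{BPP}$ is assumed, the same holds with $cK$ replaced by $K^{1-\delta}$, for any fixed $\delta\in(0,1)$.*

*Proof.* See Appendix C. ∎

**Remark 1.** By (ii) and [2, Theorem 1], UCB1 has regret $O(KD^2\log T)$ on $f$. For $D=80$, the threshold and all positive gaps lie between positive absolute constants, which is the fixed-gap regime of [3]. The minimax regret is then $O(\log T)$, while the efficient policy pays $\Omega(K\log T)$.

**Remark 2.** If $\Phi$ had only one solution, a policy could rule it out cheaply by sampling a single switch. Using disjoint copies of $\Phi$ prevents this, but loses a factor equal to the size of one copy. The full factor $K$ comes from systems with a constant number of variables that have either no solution or solutions spread uniformly over all switches.

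## 4 A Matching Policy

### 4.1 Elimination Given an Orientation

An *orientation* $\omega$ specifies the higher endpoint of each D-edge. It is *realizable* if some conforming vector induces it. Given $\omega$, replace each S-edge by two opposite arcs of weight $+1$. Replace each D-edge by an arc of weight $-1$ from its higher to its lower endpoint.

Let $\mathcal B_\omega$ be the set of arms $j$ such that every walk with between 1 and $K$ arcs ending at $j$ has positive weight. This set is computable by $K$ rounds of the Bellman–Ford recursion.

**Proposition 2.** *Let $\omega$ be realizable.*

*(a) Under any conforming vector inducing $\omega$, all optimal arms lie in $\mathcal B_\omega$.*

*(b) There is a vector $\nu\le0$, equal to zero on $\mathcal B_\omega$, such that $\nu+\Delta\mathbf e_j$ conforms for every $j\in\mathcal B_\omega$ and $\Delta\in[0,\epsilon/2]$. Here $\mathbf e_j$ is the $j$th unit vector.*

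*Consequently $\mathcal B=\bigcup_\omega\mathcal B_\omega$ and $d(\mathcal G)=\max_\omega|\mathcal B_\omega|$, over realizable $\omega$.*

*Proof.* See Appendix D. ∎

### 4.2 Online Orientation

Proposition 2 suggests observing rewards before eliminating arms. Let $\ell=\log(1+T\epsilon^2)$.

> **Orient-Then-Eliminate (OTE)**
>
> **Step 1.** Play every arm $n=\lceil8\ell/\epsilon^2\rceil$ times, stopping if the horizon is reached.
>
> **Step 2.** Orient the D-edges by the empirical means, and compute $\mathcal B_\omega$.
>
> **Step 3.** Run MOSS on $\mathcal B_\omega$ with fresh samples for the remaining rounds. If $\mathcal B_\omega$ is empty, play any arm.

**Theorem 2.** *For every $\mathcal G$, connected or not, and every instance $f$ with largest gap $\Delta_{\max}$,*

$$R_{\rm OTE}(T;f)\le39\sqrt{dT}\;\mathbb I\{d\ge2\}+K\Delta_{\max}\Big(2+\frac{10\,\ell}{\epsilon^2}\Big),$$

*where $d=d(\mathcal G)$. The first term can be omitted if $T\le K/\epsilon^2$.*

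*Proof.* See Appendix E. ∎

### 4.3 Order Optimality

We compare Theorem 2 with lower bounds that hold for each individual graph.

**Theorem 3.** *Suppose the similarity graph is connected. Let $\Lambda$ be the supremum of $\max_i\mu_i-\min_i\mu_i$ over conforming vectors. Then $\epsilon\le\Lambda\le\epsilon\operatorname{diam}(\mathcal G)$, and*

$$R^*(T;\mathcal G)\ge\max\Big\{\frac\Lambda2,\ \frac{\log(1+T\Lambda^2/2)}{4\Lambda}\Big\}.$$

*If $d=d(\mathcal G)\ge2$ and $T\ge d/\epsilon^2$, then also $R^*(T;\mathcal G)\ge\sqrt{dT}/8$.*

*Proof.* See Appendix F. ∎

**Remark 3.** Fix such a graph and a threshold. If $d\ge2$, the minimax regret lies between $\sqrt{dT}/8$ and $40\sqrt{dT}$ for all large $T$. If $d=1$, it has order $\log T$, however large the candidate set is.

**Corollary 2.** *OTE is efficient, and $\rho_{\rm OTE}(K,D)\le240KD^2$ for all $K\ge2$ and $D\ge1$. Conversely, let $D(K)\in[80,K]$, for $K\ge80$, be an integer computable in time polynomial in $K$. Under Assumption 1, every efficient policy $\pi$ satisfies*

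$$\limsup_{K\to\infty}\frac{\rho_\pi(K,D(K))}{K\,D(K)^2}>0 .$$

*Proof.* See Appendix G. ∎

In this sense the best efficient regret ratio has order $K$ at constant diameter, and order $K^3$ over all connected similarity graphs.

## 5 Extension to Unlimited Computation

The offline step in [3] removes an arm if it is known to be similar to two arms that are known to be dissimilar. It leaves a set $\mathcal B_0\supseteq\mathcal B$, and only those arms are played. This restriction can be costly even when the offline step is exact.

**Theorem 4.** *Let $q\ge2$ and $\epsilon=1/5$. There is a graph $\mathcal G$ with $K=9q+1$ arms, diameter at most 10, $d(\mathcal G)=1$ and $\mathcal B_0=\mathcal B$, such that:*

*(i) an efficient policy has worst-case regret $O(\log K\log T)$ for all $T\ge2$;*

*(ii) every policy that plays only arms in $\mathcal B$ has worst-case regret at least $\sqrt{qT}/8$ for all $T\ge625q$.*

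*Proof.* See Appendix H. ∎

## 6 Conclusion

We determined how much of the order optimality in [3] survives for arbitrary side information. Under the randomized exponential time hypothesis, the best regret ratio of an efficient policy has order $KD^2$. It is attained by orienting the dissimilarities before eliminating arms. Playing only candidate arms can raise the worst-case regret from logarithmic to square-root order.

The hard inputs use horizons that are large polynomials in $K$. The exact ratio at each shorter horizon remains open.

## Appendix A: Standard Tools

Let $P,P'$ be the laws of a policy's history under reward distributions $f,f'$. For every event $A$, [16, Lemma 15.1 and Theorem 14.2] give

$$\mathrm{KL}(P,P')=\sum_i\mathbb E_P[\tau_i]\,\mathrm{KL}(f_i,f'_i),\qquad P(A)+P'(A^c)\ge\tfrac12e^{-\mathrm{KL}(P,P')}. \tag{2}$$

On $d$ arms with 1-sub-Gaussian rewards, MOSS has regret at most $39\sqrt{dT}+\sum_i\Delta_i$ [16, Theorem 9.1].

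The following two lemmas are standard; see [17] and [18], respectively.

**Lemma 1.** *Let $A$ be a set of $d\ge2$ coordinates at which a vector $\nu$ is maximal, and let $\Delta=\frac12\sqrt{d/T}$. For every policy there is $j\in A$ such that unit-variance Gaussian rewards with means $\nu+\Delta\mathbf e_j$ give regret at least $\sqrt{dT}/8$.*

*Proof.* Under $\nu$, some $j\in A$ has $\mathbb E\tau_j\le T/d$. The divergence between the two history laws is at most $T\Delta^2/(2d)=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Under the new means, $\mathbb E\tau_j\le3T/4$ and every other arm has gap at least $\Delta$. ∎

**Lemma 2.** *Under Assumption 1, for every $\kappa\ge2$ there is $r\ge2$ such that no bounded-error algorithm detects $r$-cliques in $n$-vertex graphs in time $O(n^\kappa)$.*

*Proof.* By the sparsification lemma and the reductions in [19], there is $\delta_1>0$ such that 3-colorability on $p$ vertices has no bounded-error algorithm with time $O(2^{\delta_1p})$. Split the $p$ vertices into $r$ nearly equal blocks. Create a vertex for each proper coloring of each block, and join compatible colorings of different blocks. The resulting graph has at most $r3^{\lceil p/r\rceil}$ vertices. It has an $r$-clique exactly when the original graph is 3-colorable. Take $r\ge2$ with $r>\kappa\log_2(3)/\delta_1$. ∎

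## Appendix B: Proof of Proposition 1

Every arm is within three S-edges of the scale, which gives the diameter bound. Below, the name of an arm also denotes its position.

### B.1 Conforming Placements

Fix $0<\eta\le\epsilon$, and note that $\epsilon\le1/40$. The *base placement* $x^0$ puts all decoys at $L-\epsilon$, and sets

$$a_h=h,\qquad g=\tfrac{11}4,\qquad g'=\tfrac{13}4,\qquad t_i=i-\frac{\eta i}L,$$

$$u_{e,\alpha}=2-\frac{2\eta\alpha}{NL},\qquad v_{e,\alpha}=4-\frac{4\eta\alpha}{NL}.$$

These formulas agree at the shared endpoints. The switches are placed at

$$\begin{aligned}
s_{e,\alpha}&=u_{e,\alpha-1}+\operatorname{sgn}(u_{e,\alpha}-u_{e,\alpha-1}),\\
s'_{e,\alpha}&=v_{e,\alpha}-\operatorname{sgn}(v_{e,\alpha}-v_{e,\alpha-1}).
\end{aligned} \tag{3}$$

Given a solution $\sigma$ and a nonempty set $Z$ of decoys, define $x^{\sigma,Z}$ by three changes:

- Add $2\eta$ to each tail arm, and to $u_{e,\alpha},v_{e,\alpha}$ for $\sigma_e\le\alpha<N$.
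- Move the decoys in $Z$ to $L+\eta$.
- Recompute the switches by (3).

We check that both placements satisfy all edges. Every chain step lies in $[1/2,1)$. Tail steps equal $1-\eta/L$, and $|t_i-a_i|\le2\eta$. Each decoy is within $\epsilon$ of $a_L$, and exceeds $t_{L-1}$ by a positive amount that is at most $1-\eta/L$.

Every rope increment is nonzero and has absolute value less than 1. Thus (3) puts each switch at distance exactly 1 from its D-neighbor on the rope, and at distance less than 1 from its S-neighbor.

In $x^0$ all rope increments are negative. In $x^{\sigma,Z}$ they are positive exactly at $\alpha=\sigma_e$; call the corresponding switches *flipped*. Up to an error of $2\eta$, an unflipped $s$ is at 1, an unflipped $s'$ is at 5, and a flipped switch is at 3. Since $\sigma$ is a solution, no conflict edge joins two flipped switches. Every conflict edge therefore has length at least $2-4\eta\ge1$.

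The optimal arms in $x^{\sigma,Z}$ are exactly those in $Z$. This proves (b).

### B.2 Systems Without a Solution

Take any conforming placement. After negation if necessary, the scale is increasing, so $a_{h+1}\ge a_h+1$ and $L\le a_L-a_0<2L$. It suffices to show that every other arm lies strictly between $a_0$ and $a_L$.

The chain $(a_2,g,g',a_4)$ is increasing. Hence every chain $(u,g,g',v)$ is increasing, and

$$1<v-u<3\quad\text{for all $u$-arms $u$ and $v$-arms $v$.} \tag{4}$$

Rope arms and switches are within two S-edges of $g$ or $g'$. They therefore lie in $(a_2-2,a_4+2)\subseteq(a_0,a_L)$. Similarly, $t_i\in(a_i-1,a_i+1)\subseteq(a_0,a_L)$. Every decoy exceeds $a_L-1>a_0$.

Suppose that a decoy $z$ satisfies $z\ge a_L$. Following the tail gives

$$t_i>z-(L-i)\ge a_L-(L-i)\ge a_i\qquad(i=2,4).$$

Thus every rope has a positive increment. For each $e$, choose one at index $\alpha_e$ on the $u$-rope and one at index $\alpha'_e$ on the $v$-rope.

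Fix variables $e,e'$, possibly equal. Write $u^-<u^+$ for the ends of the chosen $u$-increment of $e$, and $v^-<v^+$ for those of the chosen $v$-increment of $e'$. Let $s=s_{e,\alpha_e}$ and $s'=s'_{e',\alpha'_{e'}}$.

Since $s>u^+-1>u^--1$, its D-edge to $u^-$ forces $s\ge u^-+1$. Since $s'<v^-+1<v^++1$, its D-edge to $v^+$ forces $s'\le v^+-1$. Together with the S-edges, this gives

$$u^-+1\le s<u^++1,\qquad v^--1<s'\le v^+-1 .$$

By (4),

$$s-s'<2-(v^--u^+)<1,\qquad s'-s\le(v^+-u^-)-2<1 .$$

So no D-edge joins $s$ and $s'$, and $(e,\alpha_e)$ does not conflict with $(e',\alpha'_{e'})$. Taking $e=e'$ gives $\alpha_e=\alpha'_e$. Taking $e\ne e'$ then shows that $(\alpha_e)_e$ is a solution, a contradiction. This proves (a). ∎

## Appendix C: Proof of Theorem 1

For an integer $1\le m\le N$, call $\Phi$ *$m$-spread* if it has a distribution on solutions under which each variable takes each value with probability at most $1/m$.

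For any $\Phi$ and $m$, set $\eta=\epsilon/m$. Give a placement $x$ from Appendix B the Bernoulli means $1/4+\epsilon x$, which lie in $[1/4,3/4]$. Let $f^0$ be the instance obtained from $x^0$. Its unique optimal arm is $a_L$, and all other gaps are at least $\epsilon^2$. Each switch has gap at least $(L-5)\epsilon\ge1/8$.

### C.1 Spread Solutions Force Exploration

**Lemma 3.** *If $\Phi$ is $m$-spread, $\pi$ is $\beta$-good and $T\ge K^{4\beta(\beta+2)}$, then on $\mathcal G(\Phi,L,K)$,*

$$R_\pi(T;f^0)\ge\theta_L:=\frac{mL^2\log T}{25\beta}.$$

*Proof.* Write $R=R_\pi(T;f^0)$ and $\gamma=\eta\epsilon=\epsilon^2/m$. Draw $\sigma$ from the spread distribution, and draw a decoy $z$ uniformly. Let $f'$ be the instance obtained from $x^{\sigma,\{z\}}$.

For Bernoulli means $p,p'\in[1/4,3/4]$, the divergence is at most $(p-p')^2/(p'(1-p'))\le6(p-p')^2$. We bound the average of $\mathrm{KL}(f^0_i,f'_i)$ over $(\sigma,z)$ in terms of the gap $\Delta_i$ under $f^0$.

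- A switch is flipped with probability at most $1/m$. Its mean then moves by at most $2\epsilon$, and otherwise by at most $2\gamma$. The average is at most $24\gamma+24\gamma^2\le25\gamma\le200\gamma\Delta_i$.
- A decoy is chosen with probability $1/M\le1/m$, by (1). Its mean then moves by at most $2\epsilon^2$, and otherwise stays fixed. The average is at most $24\epsilon^4/m=24\gamma\Delta_i$.
- The mean of $a_L$ does not move.
- Any other mean moves by at most $2\gamma$. The average is at most $24\gamma^2\le24\gamma\Delta_i$.

By (2), some choice of $(\sigma,z)$ makes the divergence between the history laws at most $200\gamma R$. Fix this choice, and let $R'$ be the regret under $f'$.

Under $f^0$, each play of an arm other than $a_L$ costs at least $\gamma$. Under $f'$, each play of $a_L$ costs $\gamma$. Applying (2) to $\{\tau_{a_L}\le T/2\}$ gives

$$R+R'\ge\frac{\gamma T}4e^{-200\gamma R}.$$

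Since $1/\epsilon\le K$ and $m\le K$, we have $\gamma\ge K^{-3}$. Goodness gives $R,R'\le K^{2\beta}T^{1-1/\beta}$. Using $K\ge8$,

$$e^{200\gamma R}\ge T^{1/\beta}K^{-2\beta-4}\ge T^{1/(2\beta)}.$$

Substituting $\gamma=1/(16mL^2)$ proves the lemma. ∎

### C.2 Hard Systems with Spread Solutions

**Lemma 4.** *Fix $r\ge2$. From a graph $H$ on $n\ge2$ vertices, one can construct in time $O(n^5)$ a system with $k=r(r-1)$ and $N=n^2$. The system is $N$-spread if $H$ has an $r$-clique, and has no solution otherwise.*

*Proof.* Identify the vertices with $\mathbb Z_n$. For $1\le i<j\le r$, introduce variables $P_{ij},Q_{ij}\in\mathbb Z_n^2$, with coordinates indexed by $i$ and $j$. Impose three kinds of constraints:

- Two $P$-variables sharing an index agree in that coordinate.
- Two $Q$-variables sharing an index agree in that coordinate.
- The difference $P_{ij}-Q_{ij}$ is a pair of adjacent vertices of $H$.

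Each constraint involves two variables, so it can be written as a list of forbidden pairs. Solutions correspond exactly to pairs $p,q\in\mathbb Z_n^r$ for which $p-q$ lists an $r$-clique. If $y$ lists such a clique, take $q$ uniform and $p=q+y$. Every variable is then uniform on its $N$ values. ∎

### C.3 Reduction

Suppose that $\Phi$ has no solution. For $D\in[80,K]$, take $L=\lfloor D/8\rfloor\ge D/9$. Then $\mathcal G(\Phi,L,K)$ and $f^0$ have the required diameter and threshold, and satisfy (ii).

They also satisfy (i). Consider the policy that plays each of $a_0,a_L$ exactly $\lceil64\log T\rceil$ times and then commits to the one with the larger empirical mean. By Proposition 1(a), it errs with probability at most $1/T$, and each suboptimal play costs at most $1/2$. Its regret is at most $32\log T+1$ on every instance.

It remains to find such systems that satisfy (iii). Consider the following test on input $(\Phi,m)$, with $K=8kN\ge80$ and $T=K^b$.

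1. For each integer $L\in[10,K/8]$, simulate $\pi$ on $\mathcal G(\Phi,L,K)$ and $f^0$. Estimate its regret $R_L$ to additive error 1.
2. Answer "no solution" exactly when some estimate is below $3\theta_L/4$.

The means of $f^0$ are known rationals with $O(\log K)$ bits, so rewards can be sampled with negligible error. Each run yields a value $\sum_i\Delta_i\tau_i\in[0,T]$. By Hoeffding's inequality, $O(T^2\log K)$ runs per value of $L$ make all estimates accurate with probability at least $0.9$. The test takes time $O(K^\kappa)$, where $\kappa\ge3$ depends only on $\pi$ and $b$. In particular, $\kappa$ does not depend on $k$.

Note that $\theta_L\ge4$. By Lemma 3, the test is correct with probability at least $0.9$ on every $m$-spread system. The same holds on every system without a solution for which some $R_L<\theta_L/2$.

*Under Assumption 1.* By Lemma 2, choose $r$ such that $r$-cliques cannot be detected in time $O(n^{2\kappa})$. Set $k=r(r-1)$ and $c=1/(32400k\beta)$. For the systems of Lemma 4, take $m=N=K/(8k)$. For $L=\lfloor D/8\rfloor$,

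$$\frac{\theta_L}2=\frac{KL^2\log T}{400k\beta}\ge cKD^2\log T. \tag{5}$$

Suppose the theorem fails for this $c$. Then, for every sufficiently large $K$, there is $D$ such that (iii) fails on all inputs meeting the other requirements. By (5), every such system without a solution has $R_L<\theta_L/2$ for some $L$. The test therefore detects $r$-cliques in time $O(K^\kappa)=O(n^{2\kappa})$, a contradiction.

*Under $\mathrm{NP}\not\subseteq\mathrm{BPP}$.* Fix an integer $t>1/\delta$. Given a $k$-vertex graph, use one variable per vertex, with $m=k^t$ and $N=3m$. Forbid adjacent vertices from taking values that are congruent modulo 3.

If the graph is not 3-colorable, there is no solution. Otherwise, fix a coloring and choose each value uniformly in its residue class. This shows that the system is $m$-spread.

Here $K=24k^{t+1}$, so $K^{1-\delta}=o(m)$. For large $k$, it follows that $\theta_L/2\ge K^{1-\delta}D^2\log T$ for all $D\in[80,K]$ and $L=\lfloor D/8\rfloor$. As above, failure of the theorem would put 3-colorability in BPP. ∎

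## Appendix D: Proof of Proposition 2

Let $\mu$ conform and induce $\omega$. Every arc $(i,j)$ of weight $w$ gives $\mu_j\le\mu_i+\epsilon w$, with strict inequality if it comes from an S-edge.

A nonempty walk of weight at most zero either contains an S-arc or has negative weight. In both cases it ends at an arm with a strictly smaller mean than its start. This proves (a). It also shows that every cycle has weight at least 1.

For (b), reduce the weight of each S-arc by $1/(2K)$, and call the new weights $w'$. A walk with at most $K$ arcs loses at most $1/2$, so every simple cycle still has positive weight.

Let $\phi_j$ be the minimum $w'$-weight of a walk ending at $j$, allowing the empty walk. The minimum is attained by a simple path, and

$$\phi_j\le0,\qquad \phi_j\le\phi_i+w'(i,j)\quad\text{for every arc }(i,j). \tag{6}$$

The arc inequalities imply that $\nu=\epsilon\phi$ conforms.

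Now let $j\in\mathcal B_\omega$, and let $(i,j)$ be an arc. A minimizing path to $i$, followed by this arc, has between 1 and $K$ arcs. Its original weight is a positive integer, so $\phi_i+w'(i,j)\ge1/2$. Hence $\phi_j=0$, and raising $\phi_j$ by at most $1/2$ preserves the inequalities on arcs entering $j$. It also preserves those on arcs leaving $j$. ∎

## Appendix E: Proof of Theorem 2

Step 1 costs at most $K\Delta_{\max}(1+8\ell/\epsilon^2)$. If $T\epsilon^2\le K$, then

$$\ell\ge\frac{T\epsilon^2}{1+T\epsilon^2}\ge\frac{T\epsilon^2}{2K}.$$

In that case $Kn\ge T$, and Step 3 is never reached.

Suppose Step 3 is reached. The orientation is correct whenever all empirical means have error less than $\epsilon/2$. This fails with probability at most $2Ke^{-n\epsilon^2/8}\le2K/(1+T\epsilon^2)$. The failure event contributes regret at most

$$\frac{2KT\Delta_{\max}}{1+T\epsilon^2}\le\frac{2K\Delta_{\max}\ell}{\epsilon^2}.$$

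If the orientation is correct, Proposition 2 shows that $\mathcal B_\omega$ contains an optimal arm and has at most $d$ elements. Step 3 then costs nothing if $d=1$, and at most $39\sqrt{dT}+K\Delta_{\max}$ otherwise. Adding the three contributions proves the bound. ∎

## Appendix F: Proof of Theorem 3

Following S-edges gives $\Lambda\le\epsilon\operatorname{diam}(\mathcal G)$. If there is a D-edge, then $\Lambda\ge\epsilon$. If there is none, every vector of range less than $\epsilon$ conforms, and again $\Lambda\ge\epsilon$.

Let $\mu$ conform and have range $\lambda>0$. Reflect it about its maximum, setting $\mu'_i=\mu_i+2\Delta_i$. This vector conforms and has gaps $\lambda-\Delta_i$. Let $R,R'$ be a policy's regrets under unit-variance Gaussian rewards with these two mean vectors.

The first action has the same law in both instances, so $R+R'\ge\lambda$. The divergence between the history laws is $\sum_i2\Delta_i^2\,\mathbb E\tau_i\le2\lambda R$. Applying (2) to $\{\sum_i\Delta_i\tau_i\ge\lambda T/2\}$ gives

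$$R+R'\ge\frac{\lambda T}4e^{-2\lambda R}.$$

Thus $y=2\lambda\max\{R,R'\}$ satisfies $ye^y\ge\lambda^2T/4$. Since $e^{2y}-1\ge2ye^y$,

$$\max\{R,R'\}\ge\frac{\log(1+\lambda^2T/2)}{4\lambda}.$$

Letting $\lambda$ approach $\Lambda$ proves the first bound.

If $d\ge2$ and $T\ge d/\epsilon^2$, then $\frac12\sqrt{d/T}\le\epsilon/2$. The second bound follows from Lemma 1 and Proposition 2(b), applied to an orientation with $|\mathcal B_\omega|=d$. ∎

## Appendix G: Proof of Corollary 2

Each step of OTE takes polynomial time. Write $R^*=R^*(T;\mathcal G)$. Theorem 3 gives $\Delta_{\max}\le\Lambda\le\min\{2R^*,D\epsilon\}$, and

$$\ell\le2\log(1+T\Lambda^2/2)\le8\Lambda R^* .$$

The second term in Theorem 2 is therefore at most $(4K+80KD^2)R^*$. The first term is needed only if $d\ge2$ and $T>K/\epsilon^2$, and it is then at most $312R^*$. Finally, $312+4K+80KD^2\le240KD^2$.

For the converse, suppose that the limit superior is zero. Then $\rho_\pi(K,D(K))\le K^3$ for all $K\ge K_0$, for some $K_0\ge80$. Let $\pi'$ run $\pi$ when $K\ge K_0$ and $\operatorname{diam}(\mathcal G)\le D(K)$, and run MOSS otherwise. This policy is efficient.

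For a connected similarity graph and $\epsilon\le1$, MOSS gives $R^*\le39\sqrt{KT}+K^2$. Hence $\pi'$ has regret at most $40K^5\sqrt T$ on every Bernoulli instance with $\epsilon\le1$, so it is 11-good. Theorem 1, applied to $\pi'$ with $D=D(K)$, gives

$$\rho_\pi(K,D(K))\ge\frac{cK\,D(K)^2\log T}{32\log T+1}\ge\frac c{33}K\,D(K)^2$$

for infinitely many $K$, a contradiction. ∎

## Appendix H: Proof of Theorem 4

Take arms $o,y_1,\dots,y_q$. For each $i$, add eight arms forming two chains,

$$(o,p_i^1,p_i^2,p_i^3,p_i^4,y_i)\qquad\text{and}\qquad(o,r_i^1,r_i^2,r_i^3,r_i^4,y_i),$$

where superscripts are labels. Add the following edges:

- for $1\le i<q$, the S-edge $(y_i,y_{i+1})$ and the D-edge $(r_i^3,p_{i+1}^3)$;
- for $1<i<q$, the S-edges $(r_{i-1}^3,r_i^2)$ and $(p_{i+1}^3,p_i^2)$, called *cross edges*.

Every arm is within five S-edges of $o$, so the diameter is at most 10. We again identify arms with their positions.

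*Structure of conforming placements.* The chains give $2\le|y_i-o|<5$. The S-edges between the $y_i$ then force them all to lie on the same side of $o$. In particular, all reward gaps are less than $5\epsilon=1$. If the $y_i$ lie below $o$, then $o$ is uniquely optimal.

Suppose they lie above $o$. Every optimal arm is then one of the $y_i$, and $p_i^3,r_i^3\in(y_i-2,y_i-1]$. Call $i<q$ a *descent* if $r_i^3\ge p_{i+1}^3+1$. In that case,

$$y_i\ge r_i^3+1\ge p_{i+1}^3+2>y_{i+1}.$$

Otherwise $p_{i+1}^3\ge r_i^3+1$, which likewise gives $y_{i+1}>y_i$. Call such an $i$ an *ascent*.

A descent at $i-1$ followed by an ascent at $i$ would give, through the cross edges,

$$r_{i-1}^3\ge p_i^3+1>p_i^2+1>p_{i+1}^3\ge r_i^3+1>r_i^2+1>r_{i-1}^3,$$

which is impossible. So all ascents precede all descents, the sequence $(y_i)$ is strictly unimodal, and the optimal arm is unique.

*Proof of (i).* Compare $o$ with $y_1$. If $o$ appears better, commit to it. Otherwise, locate the peak by binary search on the directions of the edges $(r_i^3,p_{i+1}^3)$, and commit to the result.

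There are at most $1+\lceil\log_2q\rceil$ comparisons, each between means that differ by at least $1/5$. With $n=\lceil100\log T\rceil$ samples per arm, each errs with probability at most $1/T$. The regret is at most $(1+\lceil\log_2q\rceil)(2n+1)$.

*Existence of placements.* We show that every strictly unimodal sequence $(y_i)$ in $[3.5,3.6]$ extends to a conforming placement with $o=0$.

- At a descent $i$, put $r_i^3=y_i-1$ and $p_{i+1}^3=y_i-2$.
- At an ascent $i$, put $p_{i+1}^3=y_{i+1}-1$ and $r_i^3=y_{i+1}-2$.
- Put $p_1^3=y_1-1$ and $r_q^3=y_q-1$.

In each chain, place the arms labeled 1 and 2 at one third and two thirds of the position of the arm labeled 3. Place the arm labeled 4 midway between its neighbors. All chain steps then lie in $[1/2,1)$, and the edges $(y_i,y_{i+1})$ and $(r_i^3,p_{i+1}^3)$ hold.

Call a chain *high* if its arm labeled 3 lies in $[2.5,2.6]$, and *low* if it lies in $[1.5,1.6]$. A cross edge has length at most $2.6-5/3<1$, unless its endpoint labeled 3 is in a high chain and its endpoint labeled 2 is in a low chain. For either cross edge at $i$, this exception requires a descent at $i-1$ and an ascent at $i$. So all cross edges hold.

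These placements and their negations show that $\mathcal B=\{o,y_1,\dots,y_q\}$. Every other arm is interior to a chain and is removed by the rule of [3]. Hence $\mathcal B_0=\mathcal B$.

*Proof of (ii).* A policy confined to $\mathcal B$ faces a $(q+1)$-armed bandit. Apply Lemma 1 with mean 0 at $o$ and mean $3.5\epsilon$ at each $y_i$. For $T\ge625q$, the increment $\Delta=\frac12\sqrt{q/T}$ is at most $\epsilon/10$. For some $j$, raising the mean of $y_j$ by $\Delta$ gives regret at least $\sqrt{qT}/8$.

This mean vector is the limit, as $\zeta\downarrow0$, of those given by the strictly unimodal positions

$$y_j=3.5+\Delta/\epsilon,\qquad y_i=3.5+\zeta\,(q-|i-j|)\quad(i\ne j).$$

For small $\zeta>0$, these positions extend to conforming placements. For a fixed policy and horizon, regret is continuous in the Gaussian means. The worst-case regret is therefore at least $\sqrt{qT}/8$. ∎
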